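\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\HD}{\varphi^{hd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\property}[1]{\par\medskip\noindent\textbf{#1:}}

\begin{document}

\title{Relaxing non-manipulability in inventory models with exemptable ordering costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study how firms should share the cost of joint orders when the supplier waives the ordering cost on orders whose price reaches a threshold. Fiestras-Janeiro, Garc\'{\i}a-Jurado, Meca and Mosquera characterised the hd-proportional rule for this problem by non-negativity, symmetry in the holding costs of the demands, and exact invariance under merging and splitting. Working on their domain, we relax the invariance in two ways. First, suppose that a rule is symmetric and non-negative, and that no group of firms can change its payment by more than a fraction $\eps$ of the total cost by reorganising itself. We prove that every coalition then pays its hd-proportional amount up to a fraction $\frac32\eps$ of the total cost, and that the constant $\frac32$ is optimal. The case $\eps=0$ gives their theorem. Second, we prove that the hd-proportional rule is the only population monotonic rule under which two firms never gain by merging. Then we show that, among the non-zero ordering costs that are non-increasing in the price of the order, this second characterisation holds exactly for those inducing the cost games of an exemptable ordering cost. Finally, adding balanced contributions, we obtain corresponding results for the Shapley-proportional rule.
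\end{abstract}

\section{Introduction}

Many suppliers ship free of charge when the price of an order is high enough. Firms that buy from such a supplier have a reason to order together, and they must then agree on how to divide the joint cost. \citet{FGMM2024}, motivated by a distributor of electrical material, modelled this situation as an Economic Order Quantity (EOQ) problem with {\em exemptable ordering costs}. They proposed the hd-proportional rule, which charges each firm in proportion to its demand times its unit holding cost. Their central theorem says that this is the only rule that is non-negative, symmetric in those products, and non-manipulable. From it they derived a characterisation of the Shapley-proportional rule for firms with several items.

Non-manipulability is the demanding property in this list. It requires a group of firms to pay exactly the same amount before and after a merger. Reorganising a business is costly, however, so a purchasing group can tolerate small gains from manipulation. The group may also be exposed to only one kind of manipulation, since two members can easily order through one account, whereas creating a new member may be hard. We ask what remains of the characterisation in these two cases. We begin with a short review of related work.

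\citet{ONeill1982} introduced immunity to merging and splitting in claims problems. \citet{deFrutos1999} studied the two directions separately and showed that together they single out the proportional rule. \citet{MorenoTernero2006} gave another proof of such a characterisation, which is the one adapted by \citet{FGMM2024}. \citet{JMS2007} described the non-manipulable rules for agents with several characteristics, under a mild boundedness condition. All these characterisations of proportionality rely on exact invariance. In claims problems one direction is far from enough: \citet{Schlegel2026} found a continuum of merging-proof rules even among the consistent rules that satisfy both composition axioms. In network problems, on the other hand, merging-proofness has been combined successfully with stability requirements. \citet{GV2017} used a strong form of it, together with population monotonicity and other properties, for minimum cost spanning trees. \citet{BGV2024} characterised a rule for shortest path problems by core selection and merging-proofness.

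In the inventory literature, \citet{Meca2004} characterised a proportional rule for the classical multi-firm EOQ model by a transfer property and a null player property, and \citet{GMO2025} extended that result to interval demands. \citet{KSB2017} compared the proportional rule with other rules when cost depends on a single attribute and average cost is non-increasing. The work closest to ours is \citet{FGMM2024}, whose model we keep. In its choice of axioms our second theorem is closest to \citet{GV2017} and \citet{BGV2024}, although we show that core selection and merging-proofness do not suffice in our model. Our first theorem answers a question of the kind that \citet{Hyers1941} treated for additive functions: must an approximate solution be close to an exact one? We know of no earlier sharp bound of this kind for manipulation by merging and splitting.

The paper is organised as follows. Section \ref{s:model} recalls the model and the known characterisation. Section \ref{s:approx} strengthens that characterisation to an error bound, with optimal constant $3/2$, for symmetric rules satisfying a boundedness condition. Section \ref{s:merge} characterises the hd-proportional rule by population monotonicity and merging-proofness alone. Section \ref{s:general} determines the non-increasing ordering costs for which this second characterisation is valid. Section \ref{s:items} deals with the Shapley-proportional rule, and Section \ref{s:end} concludes. The longer proofs are in an appendix.

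\section{A multi-firm EOQ problem with exemptable ordering costs}\label{s:model}

A multi-firm EOQ problem with exemptable ordering costs, or simply a {\em problem}, is a tuple $P=(N,\{d_i\}_{i\in N},\{h_i\}_{i\in N},\{c_i\}_{i\in N},a,B)$, where:
\begin{itemize}
\item $N$ is a finite non-empty set of firms, taken from an infinite set of potential firms.
\item $d_i>0$, $h_i>0$ and $c_i>0$ are the demand rate, the unit holding cost and the unit acquisition cost of firm $i$.
\item $a>0$ is the ordering cost.
\item $B>0$ is the order price from which the ordering cost is waived.
\end{itemize}
All positive values of the parameters are admitted. Each property below compares only problems with the same $a$ and $B$, so we regard these two numbers as fixed.

Write $H_i=h_id_i$ and $C_i=c_id_i$, and call $(H_i,C_i)$ the {\em type} of firm $i$. Every positive pair $(H,C)$ is the type of some firm, for instance one with parameters $(1,H,C)$. The {\em share} of firm $i$ is $x_i=H_i/H_N$. Here and below, a set used as a subscript denotes a sum, as in $H_S=\sum_{i\in S}H_i$. Define
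\begin{equation}\label{eq:t}
t(H,C)=\min\left\{\frac{B}{2C},\sqrt{\frac{2a}{H}}\right\}.
\end{equation}
This function is positive, continuous and non-increasing in each variable. \citet{FGMM2024} showed that a non-empty coalition $S$ whose members order with a common cycle has minimum cost per unit of time
$$c^P(S)=H_S\,t(H_S,C_S).$$
We call $P$ {\em exempt} if $B/(2C_N)\le\sqrt{2a/H_N}$, that is, if it is optimal for $N$ to use the exemption.

\begin{definition}
An allocation rule $\varphi$ assigns to each problem $P$ a vector $\varphi(P)\in\mathbb{R}^N$ with $\varphi_N(P)=c^P(N)$. The hd-proportional rule is given by $\HD_i(P)=H_i\,t(H_N,C_N)=x_i\,c^P(N)$.
\end{definition}

A rule may depend on the names of the firms and on all their parameters. The following four properties are taken from \citet{FGMM2024}. We shorten their term ``symmetry in the holding costs of the demands'' to ``symmetry''.

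\property{Stability} $\varphi_S(P)\le c^P(S)$ for every $P$ and every non-empty $S\subseteq N$.

\property{Non-negativity} $\varphi_i(P)\ge0$ for every $P$ and every $i\in N$.

\property{Symmetry} $\varphi_i(P)=\varphi_j(P)$ for every $P$ and all $i,j\in N$ with $H_i=H_j$.

\property{Non-manipulability} $\varphi_i(P')=\varphi_S(P)$ whenever $i\in S\subseteq N$ and $P'$ is a problem with firms $(N\setminus S)\cup\{i\}$ in which $i$ has type $(H_S,C_S)$ and the other firms keep their types.

\begin{theorem}[\citealp{FGMM2024}]\label{th:old}
An allocation rule satisfies non-negativity, symmetry and non-manipulability if and only if it is $\HD$.
\end{theorem}

\section{A problem with limited gains from manipulation}\label{s:approx}

In this section we allow manipulation to be slightly profitable. We say that $P'$, with set of firms $N'$, is obtained from $P$ by {\em reorganising} $S\subseteq N$ into $S'\subseteq N'$ if:
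\begin{itemize}
\item $N\setminus S=N'\setminus S'$, and these firms, the {\em outsiders}, have the same parameters in both problems;
\item $S\cap S'\neq\emptyset$, $H'_{S'}=H_S$ and $C'_{S'}=C_S$.
\end{itemize}
Thus a reorganisation is a merger, a split, or a merger followed by a split. It does not change $H_N$, $C_N$ or the total cost. Take $\eps\ge0$.

\property{$\eps$-non-manipulability} $|\varphi_{S'}(P')-\varphi_S(P)|\le\eps\,c^P(N)$ whenever $P'$ is obtained from $P$ by reorganising $S$ into $S'$.

\medskip
Non-manipulability implies $0$-non-manipulability. Indeed, merging $S$ in $P$ and merging $S'$ in $P'$ into the same firm $i\in S\cap S'$ lead to the same problem, in which $i$ must pay both $\varphi_S(P)$ and $\varphi_{S'}(P')$. In the spirit of \citet{JMS2007}, we also replace non-negativity by a weaker requirement.

\property{Boundedness} For all $H,C>0$, the payments $\varphi_i(P)$ are bounded from below over the two-firm problems with $H_N=H$ and $C_N=C$.

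\begin{theorem}\label{th:approx}
Let $\eps\ge 0$ and let $\varphi$ satisfy boundedness, symmetry and $\eps$-non-manipulability. Then, for every problem $P$ and every $S\subseteq N$,
\begin{equation}\label{eq:approx}
\left|\varphi_S(P)-\HD_S(P)\right|\le\tfrac32\,\eps\,c^P(N).
\end{equation}
For every $\eps\in(0,2/9]$, the constant $3/2$ cannot be replaced by a smaller one, even for non-negative rules.
\end{theorem}

The case $\eps=0$ contains the uniqueness in Theorem \ref{th:old}. For $\eps>0$ the bound does not depend on the number of firms. It can also be read in the opposite direction. If a symmetric non-negative rule charges some coalition more than its hd-proportional amount plus $3\%$ of the total cost, then in some problem a group can save more than $2\%$ of the total cost by reorganising. The proof is in the appendix.

\section{A problem with entries and mergers}\label{s:merge}

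We now keep only one direction of non-manipulability, and only for pairs of firms.

\property{$\eps$-merging-proofness} $\varphi_i(P')\ge\varphi_i(P)+\varphi_j(P)-\eps\,c^P(N)$ whenever $P'$ is obtained from $P$ by reorganising a pair $\{i,j\}$ into $\{i\}$.

\medskip
For $\eps=0$ we call this property {\em merging-proofness}, and we call the reverse inequality {\em splitting-proofness}. In place of non-negativity and symmetry we ask that admitting a new firm never harm the existing members, as in \citet{Sprumont1990}. Let $P_{-j}$ be the problem $P$ without firm $j$.

\property{Population monotonicity} $\varphi_i(P)\le\varphi_i(P_{-j})$ for every $P$ and all distinct $i,j\in N$.

\medskip
This property is not among the hypotheses of Theorem \ref{th:old}, so the characterisation below is a different one, and not a special case of Theorem \ref{th:approx}.

We will use the following observation. If $\varphi$ is stable and $|N|\ge2$, then $\varphi_i(P)\ge c^P(N)-c^P(N\setminus\{i\})$. If in addition $P$ is exempt, then (\ref{eq:t}) gives
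\begin{equation}\label{eq:marg}
\varphi_i(P)\ge\frac B2\left(\frac{H_N}{C_N}-\frac{H_N-H_i}{C_N-C_i}\right).
\end{equation}

\begin{lemma}\label{lem:pm}
Every population monotonic rule is stable and non-negative.
\end{lemma}
\begin{proof}
Removing the firms outside $S$ one at a time never lowers the payment of a member of $S$, and in the end these members pay $c^P(S)$ in total. This proves stability.

Now take $P$ and $i\in N$, and let $Q$ be $P$ with a new firm $j$ of type $(1,L)$. By population monotonicity and stability,
$$\varphi_i(P)\ge\varphi_i(Q)\ge-c^{Q}\big((N\setminus\{i\})\cup\{j\}\big)\ge-\frac{B(H_N+1)}{2L}.$$
Letting $L\to\infty$ gives $\varphi_i(P)\ge0$.
\end{proof}

The main step is to view a firm as the merger of two parts. One carries almost all of $H_i$, and the other almost all of $C_i$.

\begin{proposition}\label{prop:exempt}
Let $\varphi$ be stable, non-negative and $\eps$-merging-proof. If $P$ is exempt, then $\varphi_i(P)\ge\HD_i(P)-\eps\,c^P(N)$ for every $i\in N$.
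\end{proposition}
\begin{proof}
Take $\delta\in(0,1)$. Let $Q$ be obtained from $P$ by giving firm $i$ the type $((1-\delta)H_i,\delta C_i)$ and adding a new firm $j$ of type $(\delta H_i,(1-\delta)C_i)$. Then $Q$ is exempt, and $P$ is obtained from $Q$ by reorganising $\{i,j\}$ into $\{i\}$. Since $\varphi_j(Q)\ge0$, applying (\ref{eq:marg}) to $Q$ yields
$$\varphi_i(P)+\eps\,c^P(N)\ge\varphi_i(Q)+\varphi_j(Q)\ge\frac B2\left(\frac{H_N}{C_N}-\frac{H_N-(1-\delta)H_i}{C_N-\delta C_i}\right).$$
As $\delta\to0$, the right-hand side tends to $BH_i/(2C_N)=\HD_i(P)$.
\end{proof}

\begin{theorem}\label{th:merge}
The hd-proportional rule is the only allocation rule that satisfies population monotonicity and merging-proofness. More generally, if $\eps\ge0$ and $\varphi$ is population monotonic and $\eps$-merging-proof, then for every $P$ and every $i\in N$,
\begin{equation}\label{eq:merge}
\varphi_i(P)\ge\HD_i(P)-\eps\,c^P(N).
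\end{equation}
\end{theorem}
\begin{proof}
The rule $\HD$ is population monotonic because $t$ is non-increasing. It is merging-proof because a merger leaves $t(H_N,C_N)$ unchanged.

Let $\varphi$ be population monotonic and $\eps$-merging-proof. Lemma \ref{lem:pm} and Proposition \ref{prop:exempt} give (\ref{eq:merge}) for exempt problems. Suppose that $P$ is not exempt. Take $\delta>0$ and define $C^*$ by
$$\frac{B}{2C^*}=\sqrt{\frac{2a}{H_N+\delta}}.$$
Since $B/(2C_N)>\sqrt{2a/H_N}$, we have $C^*>C_N$. Let $Q$ be $P$ with a new firm of type $(\delta,C^*-C_N)$. Then $Q$ is exempt, so
$$\varphi_i(P)\ge\varphi_i(Q)\ge H_i\sqrt{\frac{2a}{H_N+\delta}}-\eps\sqrt{2a(H_N+\delta)}.$$
Letting $\delta\to0$ proves (\ref{eq:merge}).

If $\eps=0$, both sides of (\ref{eq:merge}) add up to $c^P(N)$ over $i\in N$. Hence $\varphi(P)=\HD(P)$.
\end{proof}

The next result, proved in the appendix, shows that the two properties are independent and that the natural variants of Theorem \ref{th:merge} fail.

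\begin{proposition}\label{prop:tight}
\begin{enumerate}
\item[(a)] Some rule other than $\HD$ is stable, non-negative, symmetric and merging-proof.
\item[(b)] Some rule other than $\HD$ is population monotonic, symmetric and splitting-proof.
\item[(c)] For every sufficiently small $\eps>0$, the coefficient $\eps$ in (\ref{eq:merge}) cannot be replaced by a smaller number.
\end{enumerate}
\end{proposition}

By part (b), population monotonicity and symmetry do not characterise $\HD$. They nevertheless determine the allocation when the exemption is used by a wide enough margin, and they nearly determine it when all shares are small. No assumption on manipulation is needed for this.

\begin{proposition}\label{prop:sym}
Let $\varphi$ be population monotonic and symmetric. Then, for every problem $P$,
$$\sum_{i\in N}\left|\varphi_i(P)-\HD_i(P)\right|\le c^P(N)\sum_{i\in N}x_i^2.$$
Moreover, $\varphi(P)=\HD(P)$ whenever $B/(2C_N)\le\sqrt{2a/(H_N+\max_iH_i)}$.
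\end{proposition}
\begin{proof}
Fix $i\in N$ and $\delta,\delta'>0$. Define $C^*$ by $B/(2C^*)=t(H_N+H_i+\delta,C_N+\delta)$, so that $C^*\ge C_N+\delta$. Let $Q$ be $P$ with two new firms: one of type $(\delta,C^*-C_N)$, and a firm $l$ of type $(H_i,\delta')$. This problem is exempt, since $B/(2C^*)\le\sqrt{2a/(H_N+H_i+\delta)}$. Population monotonicity, symmetry, Lemma \ref{lem:pm} and (\ref{eq:marg}) give
$$\varphi_i(P)\ge\varphi_i(Q)=\varphi_l(Q)\ge\frac B2\left(\frac{H_N+H_i+\delta}{C^*+\delta'}-\frac{H_N+\delta}{C^*}\right).$$
Letting first $\delta'\to0$ and then $\delta\to0$, we obtain $\varphi_i(P)\ge H_i\,t(H_N+H_i,C_N)$.

Under the condition in the statement this lower bound equals $\HD_i(P)$ for every $i$, so $\varphi(P)=\HD(P)$. In general it is at least $(1+x_i)^{-1/2}\HD_i(P)\ge(1-x_i/2)\HD_i(P)$. Thus $\HD_i(P)-\varphi_i(P)\le x_i^2c^P(N)/2$. These differences add up to zero, so the sum of their absolute values is twice the sum of their positive parts.
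\end{proof}

\begin{example}
Consider the case study with one hundred firms in Section 4 of \citet{FGMM2024}, where $a=2\,000$ and $B=200\,000$. The allocations reported there give $c^P(N)\approx918$ euros per month and $t=t(H_N,C_N)\approx0.139$. Hence $H_Nt^2=t\,c^P(N)\approx128<a$. It follows that $t=B/(2C_N)<\sqrt{2a/(2H_N)}$, and the last condition of Proposition \ref{prop:sym} holds. On these data, every population monotonic and symmetric rule proposes the hd-proportional allocation. By Proposition \ref{prop:exempt}, so does every stable, non-negative and merging-proof rule.
\end{example}

\section{A problem with general ordering costs}\label{s:general}

We now ask how far the previous results depend on the exemption. A {\em schedule} is a non-increasing function $A:(0,\infty)\to[0,\infty)$ that is not identically zero. The number $A(V)$ is the ordering cost of an order of price $V$. A coalition $S$ with common cycle length $T$ pays $A(C_ST)/T+H_ST/2$ per unit of time. We therefore set $c^P(S)=H_S\,t_A(H_S,C_S)$, where
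\begin{equation}\label{eq:tA}
t_A(H,C)=\inf_{T>0}\left\{\frac{A(CT)}{HT}+\frac T2\right\}=\frac1C\,g\!\left(\frac{C^2}{H}\right),
\qquad g(s)=\inf_{V>0}\left\{\frac{sA(V)}{V}+\frac V2\right\}.
\end{equation}
The second expression follows by putting $V=CT$. For a fixed schedule, we define rules, their properties and $\HD$ as before, with $t_A$ in place of $t$. The schedule equal to $a$ on $(0,B)$ and to $0$ on $[B,\infty)$ gives $g(s)=\min\{\sqrt{2as},B/2\}$, and hence $t_A=t$.

Theorem \ref{th:approx} holds for every schedule, because its proof uses only that the total cost is a positive function of $(H_N,C_N)$. Theorem \ref{th:merge}, in contrast, identifies the model.

\begin{theorem}\label{th:general}
For every schedule $A$, the hd-proportional rule is population monotonic and merging-proof. It is the only rule with these two properties if and only if there are $a,B>0$ such that
$$t_A(H,C)=\min\left\{\frac B{2C},\sqrt{\frac{2a}H}\right\}\quad\text{for all }H,C>0.$$
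If there are no such $a$ and $B$, uniqueness fails even among non-negative symmetric rules.
\end{theorem}

The proof is in the appendix. Note that, for every $V_0>0$,
\begin{equation}\label{eq:gpos}
g(s)\ge\min\{sA(V_0)/V_0,\;V_0/2\}.
\end{equation}
So $g$ is unbounded if $A$ never vanishes. Uniqueness therefore fails for the classical constant ordering cost, and for every discount that stops short of a full exemption.

\section{A problem with multiple firms and items}\label{s:items}

We return to exemptable ordering costs. In a multi-firm-item problem $\Pi$:
\begin{itemize}
\item $M$ is a finite non-empty set of firms.
\item Firm $k\in M$ has a finite non-empty set of items $N_k$. These sets are pairwise disjoint and are taken from an infinite set of potential items.
\item Item $i\in N_k$ has parameters $d_{ki},h_{ki},c_{ki}>0$.
\end{itemize}
The type of firm $k$ is $(H_k,C_k)=(\sum_{i\in N_k}h_{ki}d_{ki},\sum_{i\in N_k}c_{ki}d_{ki})$, and the total cost is $c(\Pi)=H_M\,t(H_M,C_M)$. A rule $\varPhi$ divides $c(\Pi)$ among the items, and firm $k$ pays $\varPhi_{[k]}(\Pi)=\sum_{i\in N_k}\varPhi_i(\Pi)$.

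For $\emptyset\ne S\subseteq N_k$, let $\Pi^{k,S}$ be the problem in which firm $k$ keeps only the items in $S$. Let $c^{\Pi,k}(S)$ be the hd-proportional payment of firm $k$ in $\Pi^{k,S}$, and put $c^{\Pi,k}(\emptyset)=0$. The {\em Shapley-proportional rule} of \citet{FGMM2024} is
$$\varPhi^{sp}_i(\Pi)=SH_i(N_k,c^{\Pi,k}),\qquad i\in N_k,\ k\in M,$$
where $SH$ is the value of \citet{Shapley1953}.

Each earlier property has a version {\em for firms}. In it, the parameters of a firm are its items with their data, and its payment is $\varPhi_{[k]}$. The firms that result from a merger or a reorganisation may have any items that give the required totals, as in the non-manipulability for firms of \citet{FGMM2024}. We need one more of their properties. Let $\Pi_{-i}$ be $\Pi$ without item $i$.

\property{Balanced contributions within firms} $\varPhi_i(\Pi)-\varPhi_i(\Pi_{-j})=\varPhi_j(\Pi)-\varPhi_j(\Pi_{-i})$ for every $\Pi$ and all distinct items $i,j$ of the same firm.

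\begin{theorem}\label{th:items}
\begin{enumerate}
\item[(a)] The Shapley-proportional rule is the only rule that satisfies population monotonicity for firms, merging-proofness for firms and balanced contributions within firms.
\item[(b)] Let $\varPhi$ satisfy boundedness, symmetry and $\eps$-non-manipulability, all for firms, and balanced contributions within firms. Then, for every $\Pi$, $k\in M$ and $i\in N_k$,
$$\left|\varPhi_i(\Pi)-\varPhi^{sp}_i(\Pi)\right|\le3\eps\max_{\emptyset\ne S\subseteq N_k}c(\Pi^{k,S}).$$
\end{enumerate}
\end{theorem}
\begin{proof}
We use the following result of \citet{Myerson1980}. Let $(L,u)$ be a game, and let a vector $y^S\in\mathbb R^S$ be given for each non-empty $S\subseteq L$. Then $y^S=SH(S,u)$ for all $S$ if and only if, for all $S$, we have $\sum_{i\in S}y_i^S=u(S)$ and $y_i^S-y_i^{S\setminus\{j\}}=y_j^S-y_j^{S\setminus\{i\}}$ for all distinct $i,j\in S$.

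Since $\varPhi^{sp}_{[k]}(\Pi)=H_k\,t(H_M,C_M)$, the rule $\varPhi^{sp}$ has the first two properties in (a). It has the third by Myerson's result, because the game of firm $k$ in $\Pi^{k,S}$ is the restriction of $c^{\Pi,k}$ to $S$.

Now let $\varPhi$ satisfy balanced contributions within firms. Fix $\Pi$ and $k$, and put $u(S)=\varPhi_{[k]}(\Pi^{k,S})$ and $u(\emptyset)=0$. Myerson's result, applied to $y_i^S=\varPhi_i(\Pi^{k,S})$, gives
\begin{equation}\label{eq:sh}
\varPhi_i(\Pi)-\varPhi_i^{sp}(\Pi)=SH_i(N_k,u-c^{\Pi,k}).
\end{equation}
The proofs of (\ref{eq:approx}) and (\ref{eq:merge}) use no information about a firm other than its type. In them, each firm is left untouched, removed, or created with a prescribed type. They therefore apply to the payments $\varPhi_{[k]}$, if every created firm is given a single new item.

Under the hypotheses of (a) this gives $u=c^{\Pi,k}$, and so $\varPhi=\varPhi^{sp}$ by (\ref{eq:sh}). Under those of (b) it gives $|u(S)-c^{\Pi,k}(S)|\le\frac32\eps\,c(\Pi^{k,S})$ for non-empty $S$. The right-hand side of (\ref{eq:sh}) is an average of differences between two values of $u-c^{\Pi,k}$, and the bound follows.
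\end{proof}

For $\eps=0$, part (b) contains the uniqueness in the characterisation of $\varPhi^{sp}$ given in Section 5 of \citet{FGMM2024}.

\section{Concluding remarks and further research}\label{s:end}

In this paper we showed that the case for the hd-proportional rule does not rest on exact non-manipulability. For symmetric rules satisfying boundedness, the distance from that rule is at most $3/2$ times the largest gain from a reorganisation, both measured relative to the total cost, and this constant is optimal. For population monotonic rules, it is enough to exclude profitable mergers of two firms. Among non-increasing schedules, the latter fact is specific to the cost games of exemptable ordering costs. With balanced contributions within firms, both results carry over to the Shapley-proportional rule.

Some questions remain. We do not know whether the constant $3$ in Theorem \ref{th:items}(b) is optimal. Our proofs use firms of arbitrary types, and it would be useful to know what survives when the ratios $h_i/c_i$ must lie in a given interval. Finally, we assumed a common cycle for the members of a coalition, and other replenishment policies may lead to different games.

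\section*{Appendix}

Here we prove Theorem \ref{th:approx}, Proposition \ref{prop:tight} and Theorem \ref{th:general}, each after the lemma it needs.

For a rule $\varphi$, write $\Delta_i(P)=\varphi_i(P)/c^P(N)-x_i$, so that $\Delta_N(P)=0$. The rule is $\eps$-non-manipulable if and only if every reorganisation changes the sum of $\Delta$ over the reorganised group by at most $\eps$. The same holds with the outsiders in place of the group. When we prescribe only the shares of the firms produced by reorganising $S$, it is understood that $C_S$ is divided equally among them, that one of them keeps a name from $S$, and that the others receive new names.

Comparing firms by splitting them into equal parts is a standard device; see \citet{MorenoTernero2006}. We use parts of two sizes, so that no remainder is left. Take $x\in(0,1)$ and an integer $m$ so large that $q=\lceil mx\rceil-1$ satisfies $1\le q\le m-3$. Since $q/m<x<(q+2)/m$, there is $\lambda\in(0,1)$ with
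$$x=q\,\frac{\lambda}{m}+(q+2)\,\frac{1-\lambda}{m}.$$
An {\em $(x,m)$-block} is a coalition made of $q$ firms of share $\lambda/m$, said to be of the first kind, and $q+2$ firms of share $(1-\lambda)/m$, said to be of the second kind. Its total share is $x$.

\begin{lemma}\label{lem:block}
Let $\varphi$ satisfy boundedness, symmetry and $\eps$-non-manipulability, and fix $H,C>0$. There is a constant $K$ such that $|\Delta_R(Q)|\le\eps+K/m$ for every $(x,m)$-block $R$ in every problem $Q$ with totals $(H,C)$.
\end{lemma}
\begin{proof}
In the two-firm problems with totals $(H,C)$, the payments are bounded from below and have a fixed sum. Hence $|\Delta_i|\le K_0$ in all of them, for some $K_0$.

The complement of $R$ has share $1-x$. Reorganise it into $m-q$ firms of the first kind and $m-q-2$ of the second, and call the result $Q'$. Then $|\Delta_R(Q)-\Delta_R(Q')|\le\eps$, and $Q'$ has $m$ firms of each kind. Let $U$ be the set of firms of the first kind, and put $D=\Delta_U(Q')$. By symmetry, $\Delta_i(Q')$ equals $D/m$ on $U$ and $-D/m$ outside $U$. So $\Delta_R(Q')=-2D/m$.

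Merging $U$, and then merging its complement, turns $Q'$ into a two-firm problem. Thus $|D|\le K_0+2\eps$, and we can take $K=2(K_0+2\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:approx}]
{\em The bound.} Take $P$ and a coalition $S\ne\emptyset,N$. Since $\Delta_{N\setminus S}(P)=-\Delta_S(P)$, we may assume that $x_S\le1/2$. Reorganise $N\setminus S$ into the union of two disjoint groups $\bar S$ and $R$. The group $\bar S$ contains one firm of share $x_i$ for each $i\in S$. The group $R$ is a $(1-2x_S,m)$-block if $x_S<1/2$, and is empty otherwise.

In the resulting problem $Q$, symmetry gives $\Delta_{\bar S}(Q)=\Delta_S(Q)$, and therefore $2\Delta_S(Q)=-\Delta_R(Q)$. By Lemma \ref{lem:block},
$$|\Delta_S(P)|\le\eps+|\Delta_S(Q)|\le\eps+\frac12\left(\eps+\frac Km\right).$$
Letting $m\to\infty$ proves (\ref{eq:approx}).

\smallskip
{\em Optimality.} Take $\eps\in(0,2/9]$ and $p\in(1/3,1/2)$. Call a firm {\em major} if its share is $1-p$, {\em minor} if its share is $p$, and {\em ordinary} otherwise. A problem has at most one major firm and at most two minor firms. If it has a major firm and a minor firm, it has no other firms. So every problem belongs to exactly one of the five classes below. Define $\varphi_i(P)=(x_i+2p\eps\,e_i)\,c^P(N)$, with $e_i$ given by the table.
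\begin{center}
\begin{tabular}{clccc}
\toprule
Class & Non-ordinary firms & $i$ major & $i$ minor & $i$ ordinary\\
\midrule
0 & none & & & $0$\\
1 & one major & $1/2$ & & $-x_i/(2p)$\\
2 & one minor & & $-1/2$ & $x_i/(2-2p)$\\
3 & two minor & & $-1/2$ & $x_i/(1-2p)$\\
4 & one major, one minor & $3/2$ & $-3/2$ & \\
\bottomrule
\end{tabular}
\end{center}
In each class $e_N=0$, so $\varphi$ is a rule. It is symmetric, since $e_i$ depends only on the class and on $x_i$. It is non-negative, since $x_i(1-\eps)\ge0$ and $p(1-3\eps)\ge0$.

Consider a reorganisation with set of outsiders $O$. Their shares are the same in both problems. We claim that $e_O$ changes by at most $1/(2p)$, a number greater than $1$. There is no change if $O$ is empty or if the two problems belong to the same class. Three cases remain.
\begin{itemize}
\item[] Case 1. One problem is in class 4. Then $O$ is a single firm, major or minor, and $e_O$ changes by $1$.
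\item[] Case 2. Both problems are in classes 0, 1 or 2. Then $|e_O|\le1/2$ in both.
\item[] Case 3. One problem is in class 3 and the other is in class 0, 1 or 2. Then $O$ has no major firm, and its minor firms have $e_i=-1/2$ in both problems. Its ordinary firms have total share $y\le1-2p$. According to the class of the second problem, the difference is
$$\frac y{1-2p},\qquad\frac y{1-2p}+\frac y{2p}\qquad\text{or}\qquad\frac y{1-2p}-\frac y{2-2p}.$$
Each of these numbers lies in $[0,1/(2p)]$.
\end{itemize}
The claim follows, and $\varphi$ is $\eps$-non-manipulable. In class 4 the major firm has $\Delta_i=3p\eps$, which tends to $\frac32\eps$ as $p\to1/2$.
\end{proof}

The remaining proofs use a single family of rules, defined for any schedule. Fix $H_0,C_0\ge0$ and a real function $w$ of $(H,C)$. A firm $r$ is the {\em leader} of $P$ if
$$H_r>H_N/2,\qquad H_r\ge H_0,\qquad C_r\ge C_0.$$
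There is at most one leader. If there is none, put $\varphi^w(P)=\HD(P)$. If $r$ is the leader, put
\begin{equation}\label{eq:leader}
\varphi^w_j(P)=H_j(t+w)\quad(j\ne r),\qquad\varphi^w_r(P)=H_r\,t-w\,(H_N-H_r),
\end{equation}
where $t$ and $w$ are evaluated at $(H_N,C_N)$. These payments add up to $c^P(N)$.

\begin{lemma}\label{lem:leader}
The rule $\varphi^w$ is symmetric. Suppose that $P'$ is obtained from $P$ by merging some firms into a firm $i$. Then their joint payment either stays the same or falls by exactly
$$\HD_i(P')-\varphi_i^w(P')=w\,(H_N-H'_i),$$
a negative fall being a rise. In particular, $\varphi^w$ is merging-proof if $w\le0$, and splitting-proof if $w\ge0$.
\end{lemma}
\begin{proof}
Symmetry holds because no other firm has the share of the leader.

A merger changes neither $t$ nor $w$. Suppose that $P$ has a leader. If it takes part in the merger, then $i$ is the leader of $P'$, and otherwise it remains the leader. In both cases the outsiders pay the same as before, and hence so does the merging group. The same is true if neither problem has a leader. If only $P'$ has one, it must be $i$, and the merging firms paid $H'_i\,t=\HD_i(P')$ in $P$.
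\end{proof}

When checking population monotonicity below, we let $P'$ be $P$ with one more firm. We write $H,C,t,w$ for the totals and the values in $P$, and $H',C',t',w'$ for those in $P'$. Then $t'\le t$. Also, if a firm of $P$ is the leader of $P'$, then it is the leader of $P$.

\medskip
\begin{proof}[Proof of Proposition \ref{prop:tight}]
(a) Take $H_0=C_0=0$ and $w=-\theta t$, where $\theta=\min\{\rho-1,1/4\}$ and $\rho=B/(2C\,t(H,C))\ge1$. The rule $\varphi^w$ is non-negative, and by Lemma \ref{lem:leader} it is symmetric and merging-proof. It differs from $\HD$ in every non-exempt problem with at least two firms and a leader.

It remains to check stability. A coalition that contains no leader pays at most $\HD_S(P)\le c^P(S)$. If $S$ contains the leader, then $x=x_S>1/2$ and
$$\frac{\varphi^w_S(P)}{c^P(N)}=x+\theta(1-x),\qquad\frac{c^P(S)}{c^P(N)}\ge\min\{\rho x,\sqrt x\}.$$
The inequality uses $C_S\le C_N$ and $c^P(N)\le\sqrt{2aH_N}$. Now $\theta(1-x)\le(\rho-1)x$, and
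$$\theta(1-x)\le\frac{1-x}4\le\frac{\sqrt x}{1+\sqrt x}\,(1-x)=\sqrt x-x.$$
Hence $\varphi^w_S(P)\le c^P(S)$.

\smallskip
(b) Take $H_0=1$, $C_0=B/(2\sqrt{2a})$ and $w=\eta\max\{t-\sqrt a,0\}$, with $\eta\in(0,1]$. By (\ref{eq:t}), $w(H,C)>0$ implies $H<2$ and $C<2C_0$. By Lemma \ref{lem:leader}, $\varphi^w$ is symmetric and splitting-proof. Since $t(1,C_0)=\sqrt{2a}$, it differs from $\HD$ when a firm of type $(1,C_0)$ is joined by one firm of sufficiently small type. We check population monotonicity, noting that $0\le w-w'\le t-t'$.

Suppose first that $P$ has a leader $r$. If $w'>0$, then $H'<2$ and $r$ is still the leader. So, whether or not $w'$ vanishes, the payments in $P'$ are given by (\ref{eq:leader}) with the same $r$. The other firms of $P$ pay no more than before, because $t'+w'\le t+w$. For the leader, since $H-H_r<H_r$,
$$\varphi^w_r(P')-\varphi^w_r(P)\le-H_r(t-t')+(w-w')(H-H_r)\le0.$$

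Suppose now that $P$ has no leader. There is nothing to prove unless the new firm is the leader of $P'$ and $w'>0$. In that case $H<H'/2$ and $C\le C'-C_0<C'/2$, so $t\ge\sqrt2\,t'$. Moreover, $H'\ge1$ gives $\sqrt a\ge t'/\sqrt2$. Therefore
$$t'+w'\le\left(2-\frac1{\sqrt2}\right)t'\le\sqrt2\,t'\le t,$$
and no firm of $P$ pays more in $P'$.

\smallskip
(c) For the rule in (b), let $\eps(\eta)$ be the supremum of $(\HD_i(P)-\varphi^w_i(P))/c^P(N)$ over all $P$ and $i$. It is positive, it is at most $1$ by Lemma \ref{lem:pm}, and it is proportional to $\eta$. So it takes every value in $(0,\eps(1)]$. By Lemma \ref{lem:leader}, the rule is $\eps(\eta)$-merging-proof. By the definition of $\eps(\eta)$, it violates (\ref{eq:merge}) for any smaller coefficient.
\end{proof}

\begin{lemma}\label{lem:schedule}
For every schedule $A$, the function $t_A$ is positive, continuous and non-increasing in each variable. Suppose that it is not of the form (\ref{eq:t}) for any $a,B>0$. Then there are $C_0,\tau,\kappa>0$ with $\tau<t_A(1,C_0)$ such that the following holds. If $H'\ge1$, $C'\ge C_0$ and $t_A(H',C')>\tau$, then $H'<2$ and
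\begin{equation}\label{eq:slope}
t_A(H,C')-t_A(H',C')\ge\kappa\,(H'-H)\quad\text{for all }H\in[1,H'].
\end{equation}
\end{lemma}
\begin{proof}
Monotonicity follows from the first expression in (\ref{eq:tA}), since $A$ is non-increasing. The function $g$ is positive by (\ref{eq:gpos}). As an infimum of non-decreasing affine functions, it is non-decreasing and concave, and hence continuous on $(0,\infty)$. This proves the first assertion.

For every $V>0$ we have $\limsup_{s\to0}g(s)\le V/2$. So $g(s)\to0$ as $s\to0$, and $g$ is not constant. Let $g'$ be its right derivative. Then $I=\{s>0:g'(s)>0\}$ is a non-empty interval with left endpoint $0$. If $s^*=\sup I$ is finite, $g$ is constant on $[s^*,\infty)$. The function $g(s)/\sqrt s=t_A(1,\sqrt s)$ is non-increasing, and we distinguish two cases.
\begin{itemize}
\item[] Case 1. $g(s)=\gamma\sqrt s$ on $I$, for some $\gamma>0$. If $s^*$ were finite, then $g(s)=\min\{\gamma\sqrt s,\gamma\sqrt{s^*}\}$, and $t_A$ would be of the form (\ref{eq:t}). So $s^*=\infty$ and $t_A(H,C)=\gamma/\sqrt H$. We can take $C_0=1$, $\tau=\gamma/\sqrt2$ and $\kappa=\gamma/6$.
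\item[] Case 2. There are $s_0<s_1$ in $I$ with $t_A(1,\sqrt{s_1})<t_A(1,\sqrt{s_0})$. Put $C_0=\sqrt{s_0}$ and $\tau=\max\{t_A(2,C_0),t_A(1,\sqrt{s_1})\}$. Since $g(s_0/2)<g(s_0)$, we have $\tau<t_A(1,C_0)$. If $H'\ge1$, $C'\ge C_0$ and $t_A(H',C')>\tau$, then monotonicity gives $H'<2$ and $C'<\sqrt{s_1}$. For $H\in[1,H']$, the concavity of $g$ now yields
$$t_A(H,C')-t_A(H',C')\ge g'(s_1)\,C'\left(\frac1H-\frac1{H'}\right)\ge\frac{g'(s_1)\,C_0}{4}\,(H'-H).$$
We can take $\kappa=g'(s_1)C_0/4$.
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
The rule $\HD$ is population monotonic because $t_A$ is non-increasing, and mergers do not affect it. If $t_A$ is of the form (\ref{eq:t}), then the costs, the rules and the properties are those of Section \ref{s:merge}, and uniqueness is Theorem \ref{th:merge}.

Otherwise, write $t$ for $t_A$ and take $C_0,\tau,\kappa$ from Lemma \ref{lem:schedule}. Choose $\eta\in(0,1]$ with $\eta\,t(1,C_0)\le\kappa$. Put $H_0=1$, $v=\eta\max\{t-\tau,0\}$ and $w=-v$. The rule $\varphi^w$ is non-negative because $0\le v\le t$. It is symmetric and merging-proof by Lemma \ref{lem:leader}. By the continuity of $t$, it differs from $\HD$ when a firm of type $(1,C_0)$ is joined by one firm of sufficiently small type.

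It remains to check population monotonicity. If $P$ has no leader, then each firm $j$ of $P$ pays $H_jt$ in $P$ and at most $H_jt'$ in $P'$.

Suppose that $P$ has a leader $r$, so that $1\le H\le H'$ and $C_0\le C\le C'$. If $v'>0$, then Lemma \ref{lem:schedule} gives $H'<2$, and $r$ is still the leader. So the payments in $P'$ are always given by (\ref{eq:leader}) with the same $r$. The quantity $t-v=\min\{t,(1-\eta)t+\eta\tau\}$ is non-decreasing in $t$, and hence the other firms of $P$ pay no more than before.

Finally, consider the leader. If $v'=0$, it pays $H_rt'\le H_rt\le\varphi^w_r(P)$. If $v'>0$, then (\ref{eq:slope}) gives
$$t-t'\ge t(H,C')-t(H',C')\ge\kappa\,(H'-H).$$
Since $H_r\ge1$ and $v'\le v\le\eta\,t(1,C_0)\le\kappa$, we conclude that
$$\varphi^w_r(P')-\varphi^w_r(P)\le-H_r(t-t')+v'(H'-H)\le0.$$
Thus $\varphi^w$ is population monotonic.
\end{proof}

\begin{thebibliography}{99}

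\bibitem[Bahel et al.(2024)]{BGV2024}
Bahel, E., G\'omez-R\'ua, M., Vidal-Puga, J. (2024). Merge-proofness and cost solidarity in shortest path games. MPRA Paper 120606.

\bibitem[de Frutos(1999)]{deFrutos1999}
de Frutos, M.A. (1999). Coalitional manipulations in a bankruptcy problem. {\em Review of Economic Design} 4, 255--272.

\bibitem[Fiestras-Janeiro et al.(2024)]{FGMM2024}
Fiestras-Janeiro, M.G., Garc\'{\i}a-Jurado, I., Meca, A., Mosquera, M.A. (2024). Evaluating the impact of items and cooperation in inventory models with exemptable ordering costs. {\em International Journal of Production Economics} 269. arXiv:2402.06545.

\bibitem[G\'omez-R\'ua and Vidal-Puga(2017)]{GV2017}
G\'omez-R\'ua, M., Vidal-Puga, J. (2017). A monotonic and merge-proof rule in minimum cost spanning tree situations. {\em Economic Theory} 63, 813--826.

\bibitem[Gon\c{c}alves-Dosantos et al.(2025)]{GMO2025}
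Gon\c{c}alves-Dosantos, J.C., Meca, A., Ozcan, I. (2025). Cost allocations in interval inventory situations: the SOC and Shapley approaches. arXiv:2507.21603.

\bibitem[Hyers(1941)]{Hyers1941}
Hyers, D.H. (1941). On the stability of the linear functional equation. {\em Proceedings of the National Academy of Sciences} 27, 222--224.

\bibitem[Ju et al.(2007)]{JMS2007}
Ju, B.-G., Miyagawa, E., Sakai, T. (2007). Non-manipulable division rules in claim problems and generalizations. {\em Journal of Economic Theory} 132, 1--26.

\bibitem[Karsten et al.(2017)]{KSB2017}
Karsten, F., Slikker, M., Borm, P. (2017). Cost allocation rules for elastic single-attribute situations. {\em Naval Research Logistics} 64, 271--286.

\bibitem[Meca et al.(2004)]{Meca2004}
Meca, A., Timmer, J., Garc\'{\i}a-Jurado, I., Borm, P. (2004). Inventory games. {\em European Journal of Operational Research} 156, 127--139.

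\bibitem[Moreno-Ternero(2006)]{MorenoTernero2006}
Moreno-Ternero, J.D. (2006). Proportionality and non-manipulability in bankruptcy problems. {\em International Game Theory Review} 8, 127--139.

\bibitem[Myerson(1980)]{Myerson1980}
Myerson, R.B. (1980). Conference structures and fair allocation rules. {\em International Journal of Game Theory} 9, 169--182.

\bibitem[O'Neill(1982)]{ONeill1982}
O'Neill, B. (1982). A problem of rights arbitration from the Talmud. {\em Mathematical Social Sciences} 2, 345--371.

\bibitem[Schlegel(2026)]{Schlegel2026}
Schlegel, C. (2026). Bi-compositional division rules. arXiv:2609.01489.

\bibitem[Shapley(1953)]{Shapley1953}
Shapley, L.S. (1953). A value for $n$-person games. In {\em Contributions to the Theory of Games II}, 307--317. Princeton University Press.

\bibitem[Sprumont(1990)]{Sprumont1990}
Sprumont, Y. (1990). Population monotonic allocation schemes for cooperative games with transferable utility. {\em Games and Economic Behavior} 2, 378--394.

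\end{thebibliography}

\end{document}
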